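# A QUADRATIC APPROXIMATION BARRIER FOR ROBUST MULTICAST BEAMFORMING WITH UNCERTAIN SECONDARY AND PRIMARY CHANNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study max-min-fair multicast beamforming with $N$ antennas, $M$ secondary users and $J$ primary users. When only the primary channels are uncertain, Wu, Yue, So and Ma showed that semidefinite relaxation (SDR) loses a factor $O(MN\log J)$. We determine how far a guarantee linear in $M$ extends to uncertain secondary channels. Let the relative error radii be at most $\epsilon$ for the secondary users and at least $\delta$ for the primary users. For $M\ge3$ and $M\epsilon^2\le1/2$, the worst-case SDR gap is $\Theta(M+M^2\epsilon^2/\delta^2)$. When $M\to\infty$ and $\delta\ll\epsilon\sqrt M\ll1$, the gap is $(1+o(1))M^2\epsilon^2/\delta^2$. In the same regime, with one primary user, we find the exact limit of efficient algorithms. The ratio $cM^2\epsilon^2/\delta^2$ is achievable in polynomial time for every $c>27/(4\pi^2)$, and achieving it is NP-hard for every smaller $c$.

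***Index Terms***— multicast, robust beamforming, semidefinite relaxation, hardness of approximation, plank theorem.

## 1. INTRODUCTION

A secondary base station that multicasts in a licensed band must serve its secondary users (SUs) while limiting the interference temperature (IT) at the primary users (PUs). It knows both sets of channels only through estimates. Worst-case robust designs for this setting, based on SDR, were proposed by Phan *et al.* [1] and Huang *et al.* [2]. We ask what approximation ratio such a design can guarantee.

Earlier bounds assume exact SU channels. Under that assumption the problem is NP-hard [3]. Without PUs its SDR gap is $\Theta(M)$ [4], and a bound of the same order holds for multiple groups [5]. Wu, Yue, So and Ma [6] allowed norm-bounded PU errors and proved the ratio $O(MN\log J)$. They attributed the factor $N$ to the dimension of the uncertainty sets. On the hardness side, Karnin *et al.* [7] ruled out an approximation scheme for the real-valued problem without PUs, unless P = NP. For the model with both kinds of errors, we know of no earlier general approximation guarantee or matching hardness bound.

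We show that the assumption on the SU channels in [6] is essential. Suppose, for example, that every channel has the same small relative error $\epsilon=\delta=1/M$. As $M\to\infty$, our results give the following.

- The worst-case SDR gap is $(1+o(1))M^2$.
- Two antennas and one PU already produce a gap of at least $(27/(4\pi^2)-o(1))M^2$.
- With one PU, the best polynomial-time ratio is $M^2$ times a constant that can approach $27/(4\pi^2)$ but cannot be smaller, unless P = NP.

Thus no guarantee of the form $M\cdot f(N,J)$ survives. Two losses of order $M$ multiply. Uncertain SUs can keep the beamformer away from the null space of the PU, which forces the transmit power down. The usual multicast loss then applies to the power that remains.

Our upper bounds use Ball's complex plank theorem [8], through an algorithmic form of Ortega-Moreno's proof [9]. They also use diagonal loading, a familiar device in robust beamforming [10]. The constant $27/(4\pi^2)$ comes from Kershner's covering theorem [11]. Covering the directions of $\mathbb C^2$ by users' nulls to obtain an SDR gap goes back to [4].

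Section 2 formulates the problem. Section 3 states and proves the results, Section 4 evaluates the bounds, and Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for a standard basis vector and $\Pi_V$ for the orthogonal projection onto $V$. Also, $x_+=\max\{x,0\}$ and $\log^+x=(\log x)_+$. A *plane* is a complex subspace of dimension two.

## 2. SYSTEM MODEL AND PROBLEM FORMULATION

### 2.1. Problem Formulation

The channel of SU $i$ lies within distance $\epsilon_i\ge0$ of a nonzero estimate $h_i\in\mathbb C^N$. The channel of PU $j$ lies within distance $\delta_j>0$ of $a_j\in\mathbb C^N$. Noise powers equal one. Given a power budget $P>0$ and IT limits $\eta_j>0$, the feasible beamformers form the set
$$
\mathcal F=\{w:\ \|w\|^2\le P,\quad |a_j^Hw|+\delta_j\|w\|\le\sqrt{\eta_j}\ \ \forall j\}.
$$
Define the *margin* of SU $i$ by
$$
\mu_i(w)=|h_i^Hw|-\epsilon_i\|w\|.
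$$
Its worst-case signal-to-noise ratio is $\mu_i(w)_+^2$, so the design problem is
$$
v^\star=\max_{w\in\mathcal F}\mathrm{SNR}(w),\qquad \mathrm{SNR}(w)=\min_i\mu_i(w)_+^2. \tag{1}
$$
An algorithm has *ratio* $R$ if it returns $w\in\mathcal F$ with $\mathrm{SNR}(w)\ge v^\star/R$.

For $\epsilon\ge0$ and $\delta>0$, an instance has *type* $(M,\epsilon,\delta)$ if it has $M$ SUs and
$$
\epsilon_i\le\epsilon\|h_i\|,\qquad \delta_j\ge\delta\|a_j\|\qquad\text{for all }i,j.
$$
The model of [6] is the case $\epsilon=0$. In complexity statements, the channel entries and $\epsilon_i^2,\delta_j^2,\eta_j,P,\epsilon,\delta$ are rational inputs. As usual, we suppress the arbitrarily small errors made in solving semidefinite programs and evaluating elementary functions.

### 2.2. The SDR and a Rounding Procedure

Let $\mathcal W$ consist of the matrices $W\succeq0$ with $\mathrm{Tr}(W)\le P$ and $g^HWg\le\eta_j$ whenever $\|g-a_j\|\le\delta_j$. Consider
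$$
v_{\rm sdr}=\max_{W\in\mathcal W}\ \min_i\ \min_{\|h-h_i\|\le\epsilon_i}h^HWh,
\qquad
v_0=\max_{W\in\mathcal W}\ \min_i h_i^HWh_i. \tag{2}
$$
The $\mathcal S$-lemma turns both into semidefinite programs. The first is the SDR of (1). The second is the relaxation in [6], which ignores the SU errors. We have $v^\star\le v_{\rm sdr}\le v_0$ and $v_0>0$.

Our rounding procedure adds a multiple of the identity to the relaxed solution. It then applies a deterministic search, described in Lemma 1 below.

**Algorithm 1. Loaded rounding**

1. **Input:** an optimal solution $W$ for $v_0$, a number $m>M$ with $q=\epsilon\sqrt m<1$, and $\kappa=1+1/\delta$.
2. Set $\tau=(q^2+q/\kappa)/(1-q^2)$ and $b_i=(W+\tau I)^{1/2}h_i$.
3. Find a unit vector $z$ with $|b_i^Hz|\ge\|b_i\|/\sqrt m$ for all $i$.
4. **Output:** the largest positive multiple of $(W+\tau I)^{1/2}z$ in $\mathcal F$.

## 3. APPROXIMATION ACCURACY ANALYSIS

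Put
$$
\Gamma(m,\kappa)=m\left(\frac{1+\kappa\epsilon\sqrt m}{1-m\epsilon^2}\right)^2,\qquad
Q=\frac{M^2\epsilon^2}{\delta^2},
$$
$$
\theta=\frac{2\pi}{\sqrt{27}},\qquad c_\star=\theta^{-2}=\frac{27}{4\pi^2}\approx0.684.
$$
We first bound the SDR gap when $N$ and $J$ are unrestricted.

**Theorem 1.** *Let $M\ge2$ and $M\epsilon^2<1$, and consider instances of type $(M,\epsilon,\delta)$.*

*(a) Algorithm 1 attains $\mathrm{SNR}\ge v_0/\Gamma(m,1+1/\delta)$ in time polynomial in the input size and $m/(m-M)$. In particular,*
$$
v_{\rm sdr}\le v_0\le\Gamma(M,1+1/\delta)\,v^\star.
$$

*(b) Let $\kappa_0=\sqrt{1+\delta^{-2}}$. Over these instances,*
$$
\sup\frac{v_0}{v^\star}\ge\Gamma(M,\kappa_0),\qquad
\sup\frac{v_{\rm sdr}}{v^\star}\ge\Big(1-\sqrt{2/M}\Big)^2\,\Gamma(M,\kappa_0).
$$

The two bounds on $v_0/v^\star$ differ by a factor of at most $(1+\delta)^2$. At $\epsilon=0$ both equal $M$, and that special case follows directly from Ball's theorem.

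For $M\ge3$ and $M\epsilon^2\le1/2$, the worst-case SDR gap is $\Theta(M+Q)$. It is therefore linear in $M$ exactly when $\epsilon=O(\delta/\sqrt M)$. If $M\to\infty$ and $\delta\ll\epsilon\sqrt M\ll1$, it is $(1+o(1))Q$. The hypothesis $M\epsilon^2<1$ is necessary, since $h_i=e_i\in\mathbb C^M$ and $\epsilon_i=M^{-1/2}$ give $v^\star=0<v_{\rm sdr}$.

Our main result shows that the term $Q$ appears with a single PU and binds every efficient algorithm.

**Theorem 2.** *Fix $0<c<c_\star$.*

*(a) For all sufficiently large $M$, all $0<\epsilon\le M^{-1/2}$ and all $\delta>0$, some instance of type $(M,\epsilon,\delta)$ with $N=2$ and $J=1$ has $v_{\rm sdr}>cQ\,v^\star$.*

*(b) Let $\epsilon(M)\le M^{-1/2}$ and $\delta(M)$ be positive rationals computable in time polynomial in $M$. Unless P = NP, no polynomial-time algorithm has ratio $cQ$ on all instances of type $(M,\epsilon(M),\delta(M))$ with $J=1$ and $M$ sufficiently large. Here $N$ is unrestricted.*

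The constant in (b) is optimal.

**Theorem 3.** *For every $c>c_\star$ there are $\gamma>0$ and a deterministic polynomial-time algorithm with ratio $cQ$ on all instances of type $(M,\epsilon,\delta)$ such that*
$$
J=1,\qquad M\ge1/\gamma,\qquad \delta/\gamma\le\epsilon\sqrt M\le\gamma.
$$

### 3.1. Proof of Theorem 1

We use the following lemma, proved in Section 3.4. Part (i) is an algorithmic version of Ball's theorem. Part (ii) is needed only for Theorem 3.

**Lemma 1.** *Let $b_1,\dots,b_M\in\mathbb C^n$ be nonzero, let $p_1,\dots,p_M$ be positive integers with sum $p$, and let $0<\nu<1$. Let $d(z)$ be an efficiently computable unit vector depending on $z$, and set*
$$
\Phi(z)=\sum_ip_i\log|b_i^Hz|^2-\|z\|^2.
$$
*In time polynomial in the input size, $p$ and $1/\nu$, one can find $z$ with $\|z\|^2=p$ such that*

*(i) $|b_i^Hz|^2\ge(1-\nu)p_i\|b_i\|^2$ for all $i$;*

*(ii) $\Phi(z+t\,d(z))\le\Phi(z)+1$ for all $t\in\mathbb C$.*

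Taking $p_i=1$ and $\nu=1-M/m$, and then normalizing $z$, implements Step 3 of Algorithm 1.

**Upper bound.** Divide $P$ and all $\eta_j$ by a common factor so that
$$
\min\Big\{P,\ \min_j\eta_j/\delta_j^2\Big\}=1. \tag{3}
$$
Algorithm 1 is to be run in these units, which do not affect any ratio. Now $\mathcal F$ lies in the unit ball.

Let $\mathcal G$ consist of all vectors of norm at most $P^{-1/2}$ and all vectors $(a_j+f)/\sqrt{\eta_j}$ with $\|f\|\le\delta_j$. Then $w\in\mathcal F$ if and only if $|g^Hw|\le1$ for all $g\in\mathcal G$. Moreover,
$$
\|g\|\le\kappa,\qquad g^HWg\le1\qquad(g\in\mathcal G). \tag{4}
$$
Hence $W^{1/2}z\in\mathcal F$ for every unit vector $z$. This settles the case $\epsilon=0$, and it shows that $W\preceq I$.

Let $\epsilon>0$, and put
$$
w=(W+\tau I)^{1/2}z,\qquad B=I-\frac{q^2}{\tau}(W+\tau I).
$$
Since $W\preceq I$, we have $B\succeq\frac{q}{\kappa\tau}I\succ0$. Define $A>0$ by
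$$
A^2=z^HBz=1-q^2\|w\|^2/\tau.
$$
The vector $(A,\,q\|w\|/\sqrt\tau)$ has norm one. Step 3 and the Cauchy–Schwarz inequality therefore give
$$
\sqrt m\,\mu_i(w)\ge\sqrt{v_0+\tau\|h_i\|^2}-q\|h_i\|\|w\|\ge A\sqrt{v_0}. \tag{5}
$$

The same factor $A$ controls the interference. By Cauchy–Schwarz again,
$$
|g^Hw|^2\le A^2\,g^H\varphi(W)g,\qquad
\varphi(\lambda)=\frac{\lambda+\tau}{1-q^2(\lambda+\tau)/\tau}.
$$
The function $\varphi$ is increasing and convex on $[0,1]$, with $\varphi(0)=\tau/(1-q^2)$ and $\varphi(1)=(1+\kappa/q)\varphi(0)$. Thus $\varphi(W)\preceq\varphi(0)(I+\kappa W/q)$, and (4) yields
$$
|g^Hw|^2\le A^2\frac{\tau(\kappa^2+\kappa/q)}{1-q^2}
=A^2\left(\frac{1+\kappa q}{1-q^2}\right)^2. \tag{6}
$$
By (5) and (6), a feasible multiple of $w$ has SNR at least $v_0/\Gamma(m,\kappa)$. Letting $m\downarrow M$ completes (a). Note that the argument works for any $\kappa$ satisfying (4).

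**Lower bound.** Put $q=\epsilon\sqrt M$, and define vectors in $\mathbb R^2$ by
$$
g=(1/\delta,\ 1),\qquad b=(b_1,b_2)=\frac{(1/\delta,\ 1+\kappa_0q)}{1-q^2}.
$$
Direct expansion gives
$$
\|b-g\|^2=q^2\|b\|^2=\frac{q^2(\kappa_0^2+2\kappa_0q+\kappa_0^2q^2)}{(1-q^2)^2}\le2b_2^2. \tag{7}
$$

Take $N=2M$, $h_i=(b_1e_i,b_2e_i)$, $\epsilon_i=\epsilon\|b\|$ and $P=M$. Let $a_j=(u_j,0)$, where the $u_j$ form a finite $\nu$-net of the unit sphere of $\mathbb C^M$. Set $\delta_j=\delta$ and $\eta_j=\delta^2$.

For a feasible $w=(x,y)$, write $r=(\|x\|,\|y\|)$. The IT constraints imply $g^Tr\le1/(1-\nu)$. Some coordinate of $b_1x+b_2y$ has modulus at most $b^Tr/\sqrt M$. Hence, by (7),
$$
\sqrt M\min_i\mu_i(w)\le b^Tr-q\|b\|\|r\|\le g^Tr\le\frac1{1-\nu}.
$$
So $v^\star\le1/(M(1-\nu)^2)$. On the other hand, $\mathrm{diag}(0,I_M)\in\mathcal W$, which gives
$$
v_0\ge b_2^2,\qquad v_{\rm sdr}\ge(b_2-\epsilon\|b\|)_+^2\ge\Big(1-\sqrt{2/M}\Big)^2b_2^2.
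$$
Letting $\nu\to0$ proves (b). ∎

### 3.2. Proof of Theorem 2

Both parts use a net whose mesh grows with the distance from the origin.

**Lemma 2.** *Fix $\beta,L>0$. For all sufficiently small $\rho>0$, one can construct in time polynomial in $1/\rho$ a set $\mathcal N$ of at most $(1+\beta)\theta/\rho^2$ complex rationals of modulus at most $L+1$ with the following property. Whenever $|\zeta|\le L$, some $\omega\in\mathcal N$ satisfies $|\zeta-\omega|\le\rho(1+|\zeta|^2)$.*

*Proof.* Put $\Delta=\beta/2$, and cut the disc $|\zeta|\le L$ into the finitely many pieces $k\Delta\le|\zeta|^2\le(k+1)\Delta$. Each has area at most $\pi\Delta$. A hexagonal lattice with covering radius $r$ has cells of area $\pi r^2/\theta$. For piece $k$, take $r=\rho(1+k\Delta)$ and keep the lattice points within distance $r$ of the piece. As $\rho\to0$, the total number of points is at most
$$
(1+o(1))\frac{\theta}{\rho^2}\sum_{k\ge0}\frac{\Delta}{(1+k\Delta)^2}\le(1+o(1))(1+\Delta)\frac\theta{\rho^2}.
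$$
The remaining slack lets us replace each lattice by a slightly finer rational one. ∎

Fix a small rational $\beta\in(0,1/4]$, put $L=4/\beta$, and let $M$ be large in terms of $\beta$. Choose a rational $\rho$ with
$$
(1+2\beta)\theta\le\rho^2M\le(1+3\beta)\theta,
$$
and set $s=\epsilon/\rho\le1$.

Write $w=(x,y,u)\in\mathbb C\times\mathbb C\times\mathbb C^n$, where $n=0$ in part (a). Take $a_1=e_1$, $\delta_1=\delta$, $\eta_1=\delta^2$ and $P=1$, so that
$$
\mathcal F=\{w:\ |x|/\delta+\|w\|\le1\}.
$$
We specify each SU by its linear form $h_i^Hw$ and always set $\epsilon_i=\epsilon\|h_i\|$. There will be at most $M$ SUs, and repeating one makes the number exactly $M$. They are of two kinds.

**Net users.** For each $\omega\in\mathcal N$, include the form $y-\omega x/s$. There are at most $(1-\beta/2)M$ net users. Their error radii are at most $\epsilon+\rho(L+1)\le\beta/2$.

We claim that
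$$
w\in\mathcal F,\quad s|y|\le L|x|
\quad\Longrightarrow\quad
\mathrm{SNR}(w)\le v_{\rm low}:=\big((1+\beta)\rho^2\delta/\epsilon\big)^2. \tag{8}
$$
If $x=0$, then $y=0$ and the SNR is zero. Otherwise apply Lemma 2 to $\zeta=sy/x$. The resulting user has error radius at least $\epsilon|\omega|/s=\rho|\omega|$. Since $\|w\|\ge|y|$, its margin is at most
$$
\frac{|x|}{s}\big(|\zeta-\omega|-\rho|\omega||\zeta|\big)
\le\frac{\rho|x|}{s}\big(1+|\zeta|\,|\zeta-\omega|\big)
\le\frac{\rho|x|}{s}\big(1+\rho L(1+L^2)\big).
$$
As $|x|\le\delta$ and $\rho$ is small, (8) follows.

**Guards.** Given a linear form $\ell$ in $(y,u)$, its *guard* is the SU $G(x-\epsilon\ell)$, where $G>0$ is chosen below.

Suppose that $s|y|>L|x|$, which is the case not covered by (8). Put $\xi=x/(\epsilon y)$, so that $|\xi|<1/(\rho L)$. A guard's channel has norm at least $G$. Its margin can therefore be positive only if
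$$
\left|\xi-\frac{\ell(y,u)}y\right|>\frac{\|w\|}{|y|}\ge1. \tag{9}
$$

Below, $d$ ranges over the Gaussian integers. Every complex number is within distance less than one of some $d$. The number of $d$ with $|d|\le1/(\rho L)+1$ is at most $4/(\rho L)^2\le\beta M/4$.

Finally, put $v_{\rm high}=((1-\beta)/(1+\beta))^2$. If $\beta$ is small enough, then
$$
\frac{v_{\rm high}}{v_{\rm low}}\ge\frac{(1-\beta)^2}{(1+\beta)^4(1+3\beta)^2}\,c_\star Q>cQ. \tag{10}
$$

**Part (a).** Include the guards of $\ell=dy$ for all $|d|\le1/(\rho L)+1$. When $s|y|>L|x|$, the $d$ nearest to $\xi$ violates (9). Together with (8), this gives $v^\star\le v_{\rm low}$.

The vectors $(\delta/(1+\delta),0)$ and $(0,1)$ are feasible. By convexity,
$$
W=\mathrm{diag}\big(\beta\delta^2/(1+\delta)^2,\ 1-\beta\big)\in\mathcal W.
$$
In the first problem of (2), this matrix gives each net user a value of at least $(1-\beta)(1-\beta/2)^2\ge v_{\rm high}$. Since $W\succ0$ and $\epsilon<1$, it gives each guard a positive value proportional to $G^2$. For large $G$ we obtain $v_{\rm sdr}\ge v_{\rm high}$, and (10) proves (a).

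**Part (b).** We reduce from 3SAT. We remove the guards near $\xi=0$ and add others, so that the opening can be used only with a satisfying assignment.

Given a formula with $n$ variables, put $\ell_k=30nu_k/\beta$. Represent the $k$th variable by $\ell_k$ and its negation by $30y-\ell_k$. For a clause $C$, let $\ell_C$ be the sum of the forms of its three literals. Set $G=2/\epsilon$ and include the guards of the following forms:

1. $dy$, for $2\le|d|\le1/(\rho L)+1$;
2. $\ell_k-dy$, for every $k$ and every $|d|\le200n/\beta$ with $|d|\ge2$ and $|d-30|\ge2$;
3. $\ell_C-dy$, for every clause $C$ and every $|d|\le22$.

The last two families have size polynomial in the formula and independent of $M$. Choose a polynomially large $M\ge(460n/\beta)^2$ so that they contain at most $\beta M/4$ guards. The total number of SUs is then at most $M$, and the construction takes polynomial time.

Every listed form satisfies $\epsilon\|\ell\|\le1/2$, where $\|\ell\|$ is the norm of its coefficient vector. Indeed, $\epsilon\|\ell\|\le1/L+\epsilon$ in the first family, and $\|\ell\|\le230n/\beta$ in the others.

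*Suppose that the formula is satisfiable.* Take $x=0$ and $y=1$. Set $u_k=\beta/n$ for true variables and $u_k=0$ for false ones. Then $\|w\|\le1+\beta$, $\ell_k\in\{0,30\}$ and $\ell_C\in\{30,60,90\}$. Every listed form has modulus at least two, so every guard has margin at least
$$
G\epsilon\big(2-\sqrt{5/4}\,(1+\beta)\big)\ge1.
$$
Every net user has margin at least $1-\beta$. Since $w/\|w\|\in\mathcal F$, we obtain $v^\star\ge v_{\rm high}$.

*Conversely, suppose that some feasible $w$ has $\mathrm{SNR}(w)>v_{\rm low}$.* By (8), we have $s|y|>L|x|$, so (9) holds for all guards.

The first family forces the $d$ nearest to $\xi$ to satisfy $|d|<2$. Hence $|\xi|<3$. Applying (9) to the form $2y$ now gives $\|w\|<5|y|$. It follows that $|\ell_k/y-\xi|<150n/\beta+3$.

The second family therefore forces the $d$ nearest to $\ell_k/y-\xi$ to lie at distance less than two from $\{0,30\}$. Consequently, $\ell_k/y$ is at distance less than six from $0$ or from $30$. Declare variable $k$ false in the former case and true in the latter.

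If a clause $C$ were false, then $|\ell_C/y-\xi|<21$. The nearest $d$ would give a guard in the third family that violates (9). So the assignment satisfies the formula.

By (10), an algorithm with ratio $cQ$ returns an SNR above $v_{\rm low}$ exactly when the formula is satisfiable. ∎

### 3.3. Proof of Theorem 3

The next lemma, proved in Section 3.5, gains a factor $\theta$ over the plank bound. It assumes that all the vectors have large projections on a common plane, which the algorithm need not know.

**Lemma 3.** *For every $0<r<\sqrt\theta$ there are constants $\alpha>0$ and $M_0$ and a polynomial-time algorithm with the following property. Let $M\ge M_0$ and $b_1,\dots,b_M\in\mathbb C^N$. If some plane $V\ni e_1$ satisfies $\|\Pi_Vb_i\|\ge1$ for all $i$, the algorithm finds a unit vector $z$ with*
$$
|b_i^Hz|\ge\frac{\max\{r,\ \alpha\|b_i\|\}}{\sqrt M}\qquad\text{for all }i.
$$

The case $N=1$ of Theorem 3 is trivial, so let $N\ge2$. Use the normalization (3). Then $\chi=\|a_1\|/\sqrt{\eta_1}\le1/\delta$.

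If $\chi\le1/(2\delta)$, then (4) holds with $\kappa=1+1/(2\delta)$. Run Algorithm 1 with this $\kappa$ and $m=1.1M$. As $\gamma\to0$, the quotient $\Gamma(m,\kappa)/Q$ tends uniformly to $1.21/4<c_\star$, which suffices.

Assume now that $\chi>1/(2\delta)$. Rotate so that $a_1$ is a multiple of $e_1$, and split vectors as $w=(w_1,w')$. Every feasible $w$ has $|w_1|\le2\delta$ and $\|w\|\le1$. Conversely, $w$ is feasible whenever
$$
F(w):=|w_1|/\delta+\|w\|\le1.
$$

Choose $1\le r_1<r<\sqrt\theta$ and $\beta>0$ with $(1+\beta)^2/r_1^4\le c$. Theorem 1 bounds $v^\star$ above and below in terms of $v_0$. Hence a geometric grid of polynomial size contains a number $\bar\mu$ with $\bar\mu\le\sqrt{v^\star}\le(1+\beta)\bar\mu$. We try every grid point and keep the best output. For the correct one, divide all $h_i$ and $\epsilon_i$ by $\bar\mu$. An optimal $w^\star$ then has $|h_i^Hw^\star|\ge1$ for all $i$.

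Set
$$
\rho=\frac{r_1}{\sqrt M},\quad s=\frac\epsilon\rho,\quad D=\mathrm{diag}(s,1,\dots,1),\quad n_i=\sqrt{1+s^2|h_{i1}|^2}.
$$
The hypotheses give $s\le\gamma$ and $\delta/s\le2\gamma$. Let $V$ be a plane containing $e_1$ and $w^\star$. Since $|h_i'^Hw^{\star\prime}|\ge1-2\delta|h_{i1}|$ and $\|w^{\star\prime}\|\le1$,
$$
\|\Pi_VDh_i\|\ge n_i-2\delta|h_{i1}|\ge(1-4\gamma)n_i.
$$
Apply Lemma 3 to the vectors $Dh_i/((1-4\gamma)n_i)$, and put $w=Dz$. Then
$$
|h_i^Hw|\ge\frac{\max\{(1-4\gamma)rn_i,\ \alpha\|Dh_i\|\}}{\sqrt M}. \tag{11}
$$

We have $\|w\|\le\min\{1,\|z'\|+s\}$. By Cauchy–Schwarz, $s|h_{i1}|\|z'\|+|z_1|\le n_i$. With $\lambda=\rho\delta/s$, these facts give
$$
\begin{aligned}
\epsilon\|h_i\|\|w\|+\lambda F(w)
&\le\rho s|h_{i1}|(\|z'\|+s)+\epsilon\|h_i'\|+\rho|z_1|+\rho\delta/s\\
&\le\frac{(1+3\gamma)r_1n_i+\gamma\|Dh_i\|}{\sqrt M}\\
&\le\left(\frac{(1+3\gamma)r_1}{(1-4\gamma)r}+\frac\gamma\alpha\right)|h_i^Hw|,
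\end{aligned}
$$
where the last step uses (11). For small $\gamma$, the factor in parentheses is at most one. The feasible vector $w/F(w)$ then has all margins at least $\lambda=r_1^2/\sqrt Q$. In the original scale, its SNR is at least $\bar\mu^2r_1^4/Q\ge v^\star/(cQ)$. ∎

### 3.4. Proof of Lemma 1

We may assume that $\|b_i\|=1$. We first make the maximum-principle argument of [9] quantitative.

Let $\|z\|^2=p$ with $\Phi(z)$ finite, let $d$ be a unit vector, and put $f(t)=\Phi(z+td)$. If $b_i^Hd\ne0$, let $t_i$ be the zero of $b_i^H(z+td)$. Then
$$
f(t)=p_i\log|t-t_i|^2-|t-t_i|^2+\psi(t),
$$
where $\psi$ is subharmonic. Suppose that $|t-t_i|^2=\lambda p_i$ with $0<\lambda<1$. By the maximum principle, some point $t'$ on the circle $|t'-t_i|^2=p_i$ has $\psi(t')\ge\psi(t)$. Therefore
$$
\max f-f(t)\ge p_i(\lambda-1-\log\lambda)\ge(1-\lambda)^2/2. \tag{12}
$$

In particular, a maximizer $t^*$ of $f$ is at distance at least one from every $t_i$. Its stationarity condition is
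$$
t^*+d^Hz=\sum_{i:\,b_i^Hd\ne0}p_i\big/\,\overline{(t^*-t_i)},
$$
so $|t^*|\le2p$. Within distance $1/2$ of $t^*$, the gradient of $f$ has norm $O(p)$. A grid of size polynomial in $p/\nu$ thus maximizes $f$ to within $\nu^2/4$.

Start from $z=\sum_k\pm4^{-k}b_k$. Choose the signs successively so that the $k$th partial sum has inner product of modulus at least $4^{-k}$ with $b_k$. Later terms change this product by at most $4^{-k}/3$, and $\|z\|\le1/3$. So $|b_k^Hz|\ge4^{-M}\|z\|$ for all $k$. Rescale to $\|z\|^2=p$, which maximizes $\Phi$ along the ray. Since $\Phi\le p\log p-p$ everywhere, $\Phi(z)$ is now within $pM\log16$ of its maximum.

In each round, run the grid search along $b_1,\dots,b_M$ and $d(z)$. If some search gains at least $\nu^2/4$, move to that point and rescale. Otherwise stop. There are $O(pM/\nu^2)$ rounds.

At termination, $\max f-f(0)\le\nu^2/2$ along each of these directions. This gives (ii). For $d=b_i$ we have $|t_i|=|b_i^Hz|$, so (12) at $t=0$ gives (i). ∎

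### 3.5. Proof of Lemma 3

Choose $0<\beta\le1/20$ so that $r_0=(1-\beta)\sqrt\theta$ satisfies $(1-4\beta)r_0/(1+2\beta)\ge r$. Note that $1<r_0<1.1$. All constants below depend only on $\beta$.

**Step 1: a covering fact.** Kershner's theorem [11] states that the least number of unit discs covering a disc of radius $R$ is $(\theta+o(1))R^2$ as $R\to\infty$. We claim that there is a constant $T\ge2$ with the following property. If finitely many nonzero points $t_i\in\mathbb C$ satisfy
$$
\sum_i\log^+(T^2/|t_i|^2)\le T^2+1, \tag{13}
$$
then some $t$ with $|t|\le T$ has $|t-t_i|>r_0$ for all $i$.

Suppose that no such $t$ exists, and let $n(R)$ count the points with $|t_i|\le R$. For $r_0<R\le T$, the discs of radius $r_0$ about these points cover a disc of radius $R-r_0$. Since $\theta/r_0^2>1+\beta$, we get $n(R)\ge(1+\beta)R^2$ for $R_0\le R\le T$, where $R_0$ does not depend on $T$. The left side of (13) equals
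$$
2\int_0^T\frac{n(R)}R\,dR\ge(1+\beta)(T^2-R_0^2).
$$
This contradicts (13) for large $T$.

**Step 2: separating the scales.** Let $K=\lceil3T\rceil$. Given $\sigma>0$, call $b_i$ *short* if $\sigma\|b_i\|\le\beta$, *long* if $\sigma\|b_i\|\ge K$, and *medium* otherwise.

The values $\sigma=\beta(\beta/K)^k$, for integers $0\le k\le K^2/\beta$, give disjoint sets of medium vectors. Choose one with at most $\beta M/K^2$ medium vectors. Give these vectors weight $p_i=K^2$ and all others weight one. Then $M\le p\le(1+\beta)M$.

**Step 3: finding a plane.** We produce a polynomial list of planes, one of which, $U$, satisfies
$$
\|\Pi_Ub_i\|\ge1-\beta\qquad\text{whenever }b_i\text{ is not long}. \tag{14}
$$
The argument is a standard core-set construction; compare [12]. The vectors concerned have norm at most $B=K/\sigma$, which is bounded by a constant.

Write $V=\mathrm{span}\{e_1,u\}$ with $u\perp e_1$ and $\|u\|=1$. Begin with $S=\mathrm{span}\{e_1\}$. While some non-long $b_i$ has $|b_i^H(u-\Pi_Su)|>\beta/2$, adjoin it to $S$. Each step increases $\|\Pi_Su\|^2$ by at least $\beta^2/(4B^2)$, so there are at most $4B^2/\beta^2$ steps.

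A $\beta/(2B)$-net of the unit ball of $S\cap e_1^\perp$ now contains a point $\hat u$ with $|b_i^H(u-\hat u)|\le\beta$ for all non-long $b_i$. Any plane containing $e_1$ and $\hat u$ satisfies (14). Enumerating the possible sets of adjoined vectors and the net points gives $M^{O(1)}$ candidates. We run Step 4 on each and test the output against the conclusion of the lemma.

**Step 4: rounding.** Assume (14). Apply Lemma 1 in $U\oplus\mathbb C^N$ to the vectors $(\Pi_Ub_i,\sigma b_i)$, with the weights $p_i$ and $\nu=\beta$. For $z=(z_1,z_2)$, use the direction $d(z)=(d_1,0)$, where $d_1\in U$ is a unit vector orthogonal to $z_1$.

Put $E(z)=z_1+\sigma z_2$ and $\ell_i(z)=b_i^HE(z)$. These $\ell_i$ are exactly the linear forms to which Lemma 1 was applied. By (i) and (14), its output satisfies
$$
|\ell_i(z)|\ge0.9\max\{1,\sigma\|b_i\|\}\quad\text{for all }i, \tag{15}
$$
$$
|\ell_i(z)|\ge0.9K\ge2T\quad\text{if }b_i\text{ is not short}. \tag{16}
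$$
Let $\alpha$ be the smallest candidate value of $\sigma$ divided by $3T$.

If $\|z_1\|\le\sqrt p/2$, then $\|E(z)\|\le(1/2+\beta)\sqrt p\le0.6\sqrt M$. By (15), the vector $E(z)/\|E(z)\|$ has the required property.

Otherwise, write $d=d(z)$ and let $t_i$ be the zeros of the nonconstant functions $\ell_i(z+td)$. Average (ii) over $|t|=T$. Jensen's formula and $p_i\ge1$ give (13). Take $t$ from Step 1. Only constantly many zeros need to be examined, because averaging (ii) over $|t|=4T$ bounds the number with $|t_i|\le2T$.

Put $\tilde z=z+td$. Since $|t-t_i|>r_0$ and $|t_i|\le|t-t_i|+T$,
$$
|\ell_i(\tilde z)|\ge r_0\max\Big\{|\ell_i(d)|,\ \frac{|\ell_i(z)|}{2T}\Big\}. \tag{17}
$$
This also holds when $\ell_i(d)=0$.

If $|\ell_i(z)|\ge2T$, then (17) gives $|\ell_i(\tilde z)|\ge r_0$. If not, $b_i$ is short by (16), and for large $M$,
$$
\frac{|b_i^Hz_1|}{\|z_1\|}\le\frac{2T+\beta\sqrt p}{\sqrt p/2}\le3\beta.
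$$
The vectors $z_1/\|z_1\|$ and $d_1$ form an orthonormal basis of $U$. So (14) implies $|\ell_i(d)|\ge1-4\beta$.

In both cases, (15) and (17) give
$$
|\ell_i(\tilde z)|\ge\max\Big\{(1-4\beta)r_0,\ \frac{0.9\,\sigma\|b_i\|}{2T}\Big\}.
$$
Finally, $\|E(\tilde z)\|\le(1+\beta)\sqrt p+T\le(1+2\beta)\sqrt M$ for large $M$. Normalizing $E(\tilde z)$ proves the lemma. ∎

## 4. NUMERICAL ILLUSTRATION

The table evaluates the bounds of Theorem 1 in dB for $M=100$ and $\delta=0.01$. The entries are values of the formulas, not simulation results.

| $\epsilon$ | $0$ | $10^{-4}$ | $10^{-3}$ | $10^{-2}$ | $0.05$ |
|---|---|---|---|---|---|
| Upper bound on both gaps | 20.00 | 20.84 | 26.06 | 40.99 | 56.73 |
| Lower bound on $\sup v_0/v^\star$ | 20.00 | 20.83 | 26.02 | 40.92 | 56.65 |
| Lower bound on $\sup v_{\rm sdr}/v^\star$ | 18.68 | 19.50 | 24.70 | 39.59 | 55.33 |

The transition occurs near $\epsilon=\delta/\sqrt M=10^{-3}$. When both kinds of channels have one percent error, the worst-case gap in dB is about twice its value for exact SU channels.

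## 5. CONCLUSIONS

An SDR guarantee linear in $M$ tolerates relative SU errors only up to order $\delta/\sqrt M$. For large $M$ and $\delta\ll\epsilon\sqrt M\ll1$, the worst-case gap is asymptotically $M^2\epsilon^2/\delta^2$, and two antennas with one PU come within about $1.65$ dB of it. In that regime, with one PU, the polynomial-time approximation threshold is $\frac{27}{4\pi^2}M^2\epsilon^2/\delta^2$ unless P = NP. With arbitrarily many PUs, our results place the leading constant between $27/(4\pi^2)$ and $1$. We leave its exact value open.
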